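# From Fair Scores to Decisions: The Accuracy Cost of Information Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information projection makes a multi-class classifier fair by moving its scores as little as possible in an $f$-divergence. We ask how accurate the decisions drawn from those scores are, compared with the best classifier that is just as fair. We characterize the worst-case error ratio exactly, for every admissible divergence and every symmetric decision rule. With $C$ classes and cross-entropy, the ratio is $C/2$ for predicting the top class, $2$ for sampling, and $3/2-1/C$ for a simple third rule. For even $C$, no divergence and no rule improves on this last value. With KL-divergence, the ratio is infinite for every symmetric rule. If the top class must be predicted, the best possible ratio is $(1+o(1))\ln C/\ln\ln C$, and we construct a divergence that attains it. Finally, cross-entropy is the only admissible divergence for which the Cover–Hart inequality survives fairness constraints.

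## 1 Introduction

A fairness intervention often ends with scores, while the application needs a label. A school receives a probability for each grade and must assign one grade. A hospital receives a probability for each level of severity and must act on one. Whoever makes this decision may see neither the original model nor the protected attribute.

Alghamdi et al. [AHJ+22] produce fair multi-class scores by *information projection*. Their method, `FairProjection`, finds the classifier closest to a base classifier in a chosen $f$-divergence, subject to linear group-fairness constraints. Its guarantees concern this optimization problem, but its benchmarks measure classification accuracy. The two divergences they test, cross-entropy (CE) and KL-divergence, mostly give overlapping trade-off curves.

This raises a question. *How much accuracy is lost by deciding from projected scores, and which divergence and decision rule lose the least?* To isolate the effect of the projection, we let the base classifier be the true conditional distribution of the label. We then divide the error of the decisions by the error of the best classifier that is just as fair.

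Table 1 gives the answer. With two classes, predicting the top class of the CE-projection loses nothing. With five classes, as in the ENEM benchmark of [AHJ+22], it can multiply the error by $2.5$. A different rule applied to the same scores has worst-case ratio $1.3$.

| Divergence | Sampling | Top class | Best symmetric rule |
|---|---|---|---|
| KL | $\infty$ | $\infty$ | $\infty$ |
| CE | $2$ | $C/2$ | $\frac32-\frac1C$ |
| $f_\star$ (Section 5) | $2$ | $(1+o(1))L_C$ | at most $2$ |
| Lower bound for every $f$ | $2$ | $(1-o(1))L_C$ | $\frac32-\frac1{2\lfloor C/2\rfloor}$ |

**Table 1:** Worst-case error ratios with $C$ classes, where $L_C\triangleq\ln C/\ln\ln C$. Upper bounds hold for any number of linear constraints. Lower bounds already hold for statistical parity.

We contribute: (i) an exact characterization of the worst-case ratio, with a closed form for CE; (ii) an optimal decision rule for CE, which for even $C$ is optimal over all divergences and rules; (iii) the sharp asymptotic cost of predicting the top class, and a new divergence that attains it; and (iv) a characterization of CE by a constrained Cover–Hart inequality.

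**Related work.** The projected classifier was characterized in [AAW+20], and the binary CE case was developed in [WRC21]. Thresholding the closed-form scores of [WRC21] gives classifiers of the Bayes-optimal form in [MW18], so our ratio of $1$ at $C=2$ is not new. Optimal fair multi-class classifiers are described in [DEHH21, XYZ23, XZ24, ZLF+26], and [WHGC23] compares interventions with the optimal frontier empirically. Those classifiers optimize labels directly and do not decide from projected scores. Xian and Zhao [XZ24] remark that a divergence objective may be misaligned with accuracy. To our knowledge, the worst-case size of this misalignment has not been determined.

The closest earlier guarantee is due to Krishnaswamy et al. [KJW+21]. They show that the randomized classifier maximizing the mean logarithm of the probability of being correct has accuracy at least the square of the optimum. Applied to CE, their argument gives the upper bound $2$ for sampling. We sharpen it to the exact $C$-class inequality that Cover and Hart [CH67] proved without constraints. Both their argument and ours use the standard first-order condition for reverse information projections (see [LRR24]).

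The weights in our optimal rule also appear in voting theory, in the SmartDictatorship rule of [GHS20]. The problem and the ratio studied there are different.

**Notation.** We write $[C]=\{1,\dots,C\}$, with $C\ge2$. The probability simplex is $\Delta_C$, its relative interior is $\Delta_C^+$, its vertices are $e_c$, and its center is $u$. The all-ones vector is $\mathbf 1$. Every $o(1)$ refers to $C\to\infty$.

## 2 Problem formulation and preliminaries

**Classification tasks.** Let $X\in\mathcal X$ be the input, $Y\in[C]$ the label, and $S$ the group. Put $p_c(x)\triangleq\Pr(Y=c\mid X=x)$. A classifier $g:\mathcal X\to\Delta_C$ predicts $\widehat Y\sim g(X)$ and has error
$$R(g)\triangleq1-\mathbb E\langle p(X),g(X)\rangle .$$

**Group-fairness constraints.** Given $G:\mathcal X\to\mathbb R^{K\times C}$, we call $g$ *fair* if $\mathbb E[Gg]\le0$. This form covers statistical parity, equalized odds, and overall accuracy equality [AHJ+22]. Let $R^\star$ be the least error of a fair classifier.

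Statistical parity with tolerance $\alpha\ge0$ requires
$$|\Pr(\widehat Y=c\mid S=a)-\Pr(\widehat Y=c)|\le\alpha\Pr(\widehat Y=c)\quad\text{for all }a,c.$$
For this criterion, $\mathbb E[Gg]$ depends only on the law of $(S,\widehat Y)$. *Exact parity* is the case $\alpha=0$, in which every fair $g$ has $\mathbb E[Gg]=0$.

**Assumption 1.** (i) $\mathcal X$ is finite, every input has positive probability, and $p(x)\in\Delta_C^+$. (ii) The constant classifier $u$ is fair, as it is for the three criteria above. (iii) The function $f$ is *admissible*: $f\in\mathcal C^2(0,\infty)$, $f(1)=0$, $f''>0$, and $f'(0^+)=-\infty$.

We make this assumption throughout.

**Information projection.** The *projection* $h$ is the unique solution of
$$\min_{g}\ \mathbb E\sum_{c}p_c\,f(g_c/p_c)\quad\text{subject to}\quad\mathbb E[Gg]\le0. \tag{1}$$
Define the strictly increasing function $\chi(s)\triangleq-f'(1/s)$ and the vector $\chi(p,h)\triangleq(\chi(p_c/h_c))_{c\in[C]}$. CE has $f(t)=-\ln t$ and $\chi(s)=s$. KL has $f(t)=t\ln t$ and $\chi(s)=\ln s-1$.

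Because $u$ is fair and $f'(0^+)=-\infty$, the projection is strictly positive. The Karush–Kuhn–Tucker conditions then give the tilting formula of [AAW+20]:
$$\chi(p(x),h(x))=\gamma(x)\mathbf 1+G(x)^T\lambda,\qquad\lambda\ge0. \tag{2}$$
Here $\lambda_k=0$ unless constraint $k$ is tight at $h$. By convexity, a strictly positive fair $h$ is the projection if and only if
$$\mathbb E\langle\chi(p,h),g-h\rangle\le0\quad\text{for every fair }g. \tag{3}$$

**Decision rules.** A *rule* is a map $\pi:\Delta_C^+\to\Delta_C$. It turns the scores $h$ into the classifier $\pi\circ h$. It is *symmetric* if it commutes with permutations of the classes. The two standard rules are $\mathrm{samp}(h)=h$ and $\mathrm{top}(h)$, the uniform distribution on the classes of largest score.

**Goal.** A rule other than sampling may change the disparities. We therefore compare each rule with classifiers that match the disparities it actually produces.

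**Definition 1.** A classifier $g$ is a *competitor* of $\pi\circ h$ if $\mathbb E[Gg]_k\le\mathbb E[G(\pi\circ h)]_k$ for every constraint $k$ that is tight at $h$. The *worst-case ratio* is
$$\rho_C(f,\pi)\triangleq\sup\frac{R(\pi\circ h)}{R(g)},$$
where the supremum runs over all $C$-class distributions, all constraints $G$, and all competitors $g$.

For sampling, every fair classifier is a competitor. Under statistical parity, and for any rule, so is every classifier that gives each label to the same fraction of each group as $\pi\circ h$ does.

## 3 An exact characterization of the worst-case ratio

The supremum in Definition 1 reduces to an inequality about a single input.

**Theorem 1.** *Suppose that for some $\theta\ge0$,*
$$1-\langle p,\pi(h)\rangle+\theta\,\langle\chi(p,h),\pi(h)-e_y\rangle\le\kappa\,(1-p_y)\quad\text{for all }p,h\in\Delta_C^+,\ y\in[C]. \tag{4}$$
*Then $\rho_C(f,\pi)\le\kappa$. Conversely, if $\pi$ is symmetric and $\rho_C(f,\pi)\le\kappa<\infty$, then (4) holds for some $\theta>0$.*

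*For symmetric $\pi$, the ratio is unchanged if we allow only exact parity with $C$ groups, and only competitors with the same law of $(S,\widehat Y)$ as $\pi\circ h$.*

*Proof.* See Appendix A.1. ∎

Thus statistical parity is as hard as arbitrary linear constraints. The theorem also separates the two divergences used in [AHJ+22].

**Corollary 1.** *Let $\pi$ be symmetric.*

*(i) If $f'(\infty)=\infty$, as for KL, then $\rho_C(f,\pi)=\infty$.*

*(ii) Let $t_\pi\triangleq\sup\{h_c:\pi_c(h)<1\}$, the supremum of the scores at which a class can fail to be chosen. Then*
$$\rho_C(\mathrm{CE},\pi)=1+\sup_{h\in\Delta_C^+,\ c\in[C]}\ \pi_c(h)\Big(\frac{t_\pi}{h_c}-1\Big). \tag{5}$$
*In particular, $\rho_C(\mathrm{CE},\mathrm{top})=C/2$.*

*Proof.* See Appendix A.2. ∎

To see why two classes are special, suppose classes $c$ and $c'$ tie for the top score $t$. For CE, equation (2) gives
$$p_c-p_{c'}=t\,[(G^T\lambda)_c-(G^T\lambda)_{c'}].$$
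Optimal decision boundaries have this form with a *constant* $t$. Here $t$ varies with the input between $1/C$ and $1/2$, and the endpoints coincide only when $C=2$.

**Remark 1.** The upper bounds extend in two ways. First, their proof uses only (2), with competitors compared on the constraints for which $\lambda_k>0$. They therefore apply on any input space with bounded $G$, and to multipliers estimated from samples or obtained by stopping `FairProjection` early.

Second, fix $G$ and suppose the base classifier is at mean total variation distance $\varepsilon$ from $p$. Drawing labels from the base classifier changes every error by at most $\varepsilon$. Hence $R(\pi\circ h)\le\rho R(g)+(\rho+1)\varepsilon$ for every competitor $g$, where $\rho=\rho_C(f,\pi)$.

## 4 An optimal decision rule

Formula (5) shows how to design a rule: make $t_\pi$ as small as possible, then equalize the terms in the supremum.

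> **Algorithm 1: the rule $\pi^\star$.**
>
> **Input:** projected scores $h\in\Delta_C^+$.
>
> If $\max_ch_c\ge\frac12$, predict according to $\mathrm{top}(h)$.
>
> Otherwise, predict class $c$ with probability proportional to $h_c/(1-2h_c)$.

The rule takes $O(C)$ time and uses neither the constraints nor the group attribute.

**Theorem 2.** *(i) We have $\rho_C(\mathrm{CE},\pi^\star)=\frac32-\frac1C$, and no symmetric rule has a smaller ratio with CE.*

*(ii) For every admissible $f$ and every rule $\pi$, symmetric or not,*
$$\rho_C(f,\pi)\ge\frac32-\frac1{2\lfloor C/2\rfloor}.$$
*Hence $(\mathrm{CE},\pi^\star)$ is optimal among all divergences and rules when $C$ is even.*

*Proof.* See Appendix A.3. ∎

The lower bound in (ii) uses four inputs and two equally large groups. In that example, all divergences produce the same scores and every rule produces exactly fair decisions.

In general, $\pi^\star\circ h$ need not meet the original tolerance. This can be repaired by changing only the multipliers. For $\lambda\ge0$, let $h^\lambda$ be the CE tilt, $h^\lambda_c=p_c/(\gamma+(G^T\lambda)_c)$, with $\gamma(x)$ chosen so that $h^\lambda(x)\in\Delta_C^+$.

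**Proposition 1.** *Let $C\ge3$, and suppose some classifier satisfies all constraints strictly. Then there is a $\lambda\ge0$ such that $\pi^\star\circ h^\lambda$ is fair and has error at most $(\frac32-\frac1C)R^\star$.*

*Proof.* See Appendix A.4. ∎

## 5 The best divergences for the standard rules

The party that releases the scores may not control the decision rule. We now fix the rule and optimize the divergence.

**Predicting the top class.** The factor $C/2$ comes from the linear growth of $\chi$. Slowing that growth leads to the following divergence, which does not depend on $C$:
$$\chi_\star(s)\triangleq\begin{cases}s,&0\le s\le1,\\[2pt]1+\displaystyle\int_0^{\ln s}\frac{dr}{\ln(e+r)},&s>1,\end{cases}\qquad f_\star(t)\triangleq-\int_1^t\chi_\star(1/r)\,dr .$$
The function $\chi_\star$ is unbounded and has a positive continuous derivative, so $f_\star$ is admissible. It equals $-\ln t$ for $t\ge1$, and it penalizes lowering a score less than CE does.

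We also consider a more favorable setting. Let $\rho_C^{\mathrm{obs}}(f)$ be the worst-case ratio of $\mathrm{top}$ under statistical parity, when $S$ is a function of $X$ and competitors must preserve the law of $(S,\widehat Y)$. It measures what can be gained by merely exchanging predicted labels within groups. By definition, $\rho_C^{\mathrm{obs}}(f)\le\rho_C(f,\mathrm{top})$.

**Theorem 3.** *(i) Every admissible $f$ satisfies*
$$\rho_C^{\mathrm{obs}}(f)\ge\max\Big\{2-\frac2C,\ (1-o(1))L_C\Big\},$$
*even with two groups. The $o(1)$ term does not depend on $f$.*

*(ii) We have $\rho_C(f_\star,\mathrm{top})=(1+o(1))L_C$.*

*(iii) We have $\rho_C^{\mathrm{obs}}(\mathrm{CE})=(1+o(1))L_C$, whereas $\rho_C^{\mathrm{obs}}(\mathrm{KL})\ge C-1$.*

*Proof.* See Appendices A.5–A.6. ∎

For $C\ge3$ we have $2-2/C>3/2-1/C$. So from three classes on, no choice of divergence lets top-class prediction match Algorithm 1.

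**Sampling.** Sampled decisions are always fair. Without constraints, their error is $1-\mathbb E\|p\|_2^2$, the asymptotic nearest-neighbor error bounded in [CH67]. The next theorem shows that the same bound holds under constraints, but only for CE.

**Theorem 4.** *(i) Every admissible $f$ has $\rho_C(f,\mathrm{samp})\ge2$. Equality holds if $\min(s,1)\le\chi(s)\le s$ for all $s$, and hence for CE and $f_\star$.*

*(ii) The CE-projection satisfies*
$$R(h)\le R^\star\Big(2-\frac{C}{C-1}R^\star\Big)\le1-\frac1C. \tag{6}$$

*(iii) Suppose $f$ is not of the form $-a\ln t+b(t-1)$. Then for every sufficiently large $C$, there is an exact-parity instance with two groups on which $R(h)>1-1/C$.*

*(iv) For KL, there are exact-parity instances with two classes and two groups along which $R^\star\to0$ and $R(h)\to1$.*

*Proof.* See Appendix A.7. ∎

Every divergence other than CE can therefore do worse than uniform guessing. In terms of ratios, the single divergence $f_\star$ is optimal for sampling and asymptotically optimal for the top class.

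## 6 Final remarks and limitations

The results favor CE with Algorithm 1 when the decision rule can be chosen. They favor $f_\star$ when there are many classes and users may take the top class. If only labels are needed, and the base classifier and constraints are available at decision time, direct methods such as [XZ24] avoid the loss altogether.

Our ratios are worst-case values, and we report no experiments. The lower-bound instances use exact parity, and most have base scores near the boundary of the simplex. They are thus compatible with the similar behavior of CE and KL observed in [AHJ+22].

Two questions remain open. For odd $C$, Theorem 2 leaves a gap of $1/(C(C-1))$ in the optimum over all divergences and rules. Also, Proposition 1 is proved by a fixed-point argument, and we have no efficient algorithm for its multipliers.

## Appendix A: Proofs of theoretical results

Throughout, $q^\eta\triangleq(1-(C-1)\eta,\eta,\dots,\eta)$ for small $\eta>0$.

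### A.1 Proof of Theorem 1: the characterization

**Sufficiency.** Apply (4) at $(p(x),h(x),y)$, average over $y\sim g(x)$, and take expectations. By (2), every classifier $g$ satisfies
$$R(\pi\circ h)+\theta\lambda^T\mathbb E[G(\pi\circ h)]\le\kappa R(g)+\theta\lambda^T\mathbb E[Gg]. \tag{7}$$
A competitor has $\lambda^T\mathbb E[Gg]\le\lambda^T\mathbb E[G(\pi\circ h)]$, so $R(\pi\circ h)\le\kappa R(g)$.

For the remaining claims, let $\pi$ be symmetric. Assume only that its ratio is at most $\kappa$ on the restricted instances and competitors in the theorem. We derive (4) with $\theta>0$.

**Step 1: constructing parity instances.** Take finitely many points $(p^i,h^i,g^i)\in\Delta_C^+\times\Delta_C^+\times\Delta_C$ with weights $m_i>0$. Let $w^i$ be $\chi(p^i,h^i)$ with the mean of its coordinates subtracted. Suppose that
$$\sum_im_i\langle w^i,h^i\rangle=0,\qquad\sum_im_i\langle w^i,g^i-\pi(h^i)\rangle=0. \tag{8}$$

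Let $X=(i,\sigma)$, where $i$ has probability proportional to $m_i$ and $\sigma$ is an independent uniform permutation of $[C]$. Define $p,h,g,w$ at $X$ by applying $\sigma$ to the coordinates of $p^i,h^i,g^i,w^i$. For a small $\epsilon>0$, set
$$\Pr(S=a\mid X,Y)=1/C+\epsilon w_a(X),\qquad a\in[C].$$
Then $S$ is uniform, and any classifier $g'$ has
$$\Pr(S=a,\widehat Y=c)=\tfrac1C\mathbb E[g'_c]+\epsilon M(g')_{ac},\qquad M(g')\triangleq\mathbb E[w\,g'^{\,T}].$$
So $g'$ satisfies exact parity if and only if $M(g')=0$.

For $g'\in\{h,g,\pi\circ h\}$, symmetry gives $\mathbb E[g']=u$. Moreover, $M(g')$ has zero column sums and is invariant under simultaneous permutations of rows and columns. Hence
$$M(g')=\frac{\mathbb E\langle w,g'\rangle}{C-1}\Big(I-\frac1C\mathbf 1\mathbf 1^T\Big).$$
By (8), $h$ is fair, and $g$ and $\pi\circ h$ induce the same law of $(S,\widehat Y)$.

Every fair $g'$ has $\mathbb E\langle\chi(p,h),g'-h\rangle=\operatorname{tr}M(g')-\operatorname{tr}M(h)=0$. By (3), $h$ is the projection. Our assumption now yields
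$$\sum_im_i\big(1-\langle p^i,\pi(h^i)\rangle\big)\le\kappa\sum_im_i\big(1-\langle p^i,g^i\rangle\big). \tag{9}$$

**Step 2: removing the first condition in (8).** The single point $(q^\eta,q^\eta,e_1)$ has $w=0$. Applying (9) to it shows that $\pi(q^\eta)\to e_1$ as $\eta\to0$.

Now suppose that only the second condition in (8) holds. Add the point $(q^{s\eta},q^\eta,\pi(q^\eta))$, with $s\in\{\frac12,2\}$. It does not affect the second condition. Its value of $\langle w,h\rangle$ tends to $(1-\frac1C)(\chi(1)-\chi(s))$, which is nonzero and can be given either sign. So it restores the first condition with a weight that stays bounded as $\eta\to0$. Its contributions to both sides of (9) tend to zero. Thus (9) holds under the second condition alone.

**Step 3: choosing $\theta$.** For $\tau=(p,h,y)$, put
$$\Phi(\tau)=1-\langle p,\pi(h)\rangle-\kappa(1-p_y),\qquad\Psi(\tau)=\langle\chi(p,h),e_y-\pi(h)\rangle .$$
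Inequality (4) says $\Phi\le\theta\Psi$. Apply Step 2 with $g^i=e_{y_i}$. Using one point gives $\Phi(\tau)\le0$ whenever $\Psi(\tau)=0$. If $\Psi(\tau_1)>0>\Psi(\tau_2)$, using two points with weights $-\Psi(\tau_2)$ and $\Psi(\tau_1)$ gives
$$\Phi(\tau_1)/\Psi(\tau_1)\le\Phi(\tau_2)/\Psi(\tau_2).$$

Symmetry forces $\pi(u)=u$. Hence, for small $\eta$, both $\Phi$ and $\Psi$ are positive at $(q^\eta,u,1)$, while $\Psi$ is negative at $(q^\eta,u,2)$. It follows that $\theta\triangleq\sup_{\Psi>0}\Phi/\Psi$ is positive and finite, and that $\Phi\le\theta\Psi$ everywhere. ∎

### A.2 Proof of Corollary 1: KL and cross-entropy

(i) If the ratio were finite, (4) would hold with $\theta>0$. Take $h=u$ and let $p_y\to0$, keeping the other coordinates of $p$ equal. Since $\chi(0^+)=-f'(\infty)=-\infty$, the left side of (4) tends to $+\infty$, a contradiction.

(ii) For $\chi(s)=s$, both sides of (4) are affine in $p$. So (4) holds if and only if it holds at the vertices $p=e_c$. The cases $y=c$ and $y\ne c$ give, respectively,
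$$(1-\pi_c(h))\Big(1-\frac\theta{h_c}\Big)\le0,\qquad1+\pi_c(h)\Big(\frac\theta{h_c}-1\Big)\le\kappa .$$
The first holds for all $h,c$ exactly when $\theta\ge t_\pi$. The left side of the second is nondecreasing in $\theta$. Theorem 1 now gives (5).

For $\mathrm{top}$ we have $t_\pi=\frac12$. A top class has score at least $1/C$, and a unique top class can have score arbitrarily close to $1/C$. So (5) equals $C/2$. ∎

### A.3 Proof of Theorem 2: the optimal rule

(i) A symmetric rule has $\pi_1(h)\le\frac12$ whenever $h_1=h_2$, so $t_\pi\ge\frac12$. Evaluating (5) at $h=u$ gives
$$\rho_C(\mathrm{CE},\pi)\ge1+\tfrac1C\big(\tfrac C2-1\big)=\tfrac32-\tfrac1C .$$

For $\pi^\star$ we have $t_{\pi^\star}=\frac12$. If $\max_ch_c\ge\frac12$, every term in the supremum in (5) is nonpositive. Otherwise $C\ge3$, and every term equals $1/(2Z)$, where $Z=\sum_ch_c/(1-2h_c)$. Since $t/(1-2t)$ is convex on $[0,\frac12)$, Jensen's inequality gives $Z\ge C/(C-2)$. Thus $1+1/(2Z)\le\frac32-\frac1C$.

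(ii) Let $n=\lfloor C/2\rfloor$. Partition $[C]$ into sets $T_1,T_2$ of size at least $n$, and pick $c_a\in T_a$. Let $h^0$ spread mass $\frac12$ uniformly over each set, and let
$$h^1=(1-\eta)\tfrac12(e_{c_1}+e_{c_2})+\eta h^0 .$$
Take $X=(S,B)$ uniform on $\{1,2\}\times\{0,1\}$, with
$$p_c(a,b)=\begin{cases}(2-\eta)\,h^b_c,&c\in T_a,\\ \eta\,h^b_c,&c\notin T_a.\end{cases}$$

The classifier $h(a,b)=h^b$ satisfies exact parity. For any classifier $g$,
$$\mathbb E\langle\chi(p,h),g\rangle=\chi(\eta)+\big(\chi(2-\eta)-\chi(\eta)\big)\Pr(\widehat Y\in T_S).$$
The last probability equals $\frac12$ whenever $g$ is fair. By (3), $h$ is the projection for every $f$.

Any classifier $\pi\circ h$ depends only on $B$, so it is fair. Since $\Pr(Y=c\mid B=b)=h^b_c$,
$$R(\pi\circ h)\ge\tfrac12\big(1-\max_ch^0_c\big)+\tfrac12\big(1-\max_ch^1_c\big)\ge\tfrac34-\tfrac1{4n}.$$
Let $g$ predict $c_a$ at $(a,1)$ and $c_{3-a}$ at $(a,0)$. It is fair, hence a competitor, and $R(g)\to\frac12$ as $\eta\to0$. The ratio is therefore at least $\frac32-\frac1{2n}$ in the limit. ∎

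### A.4 Proof of Proposition 1: restoring fairness

For $C\ge3$, at most one coordinate of a point of $\Delta_C^+$ equals $\frac12$. As that coordinate rises to $\frac12$, its weight in Algorithm 1 diverges while the others stay bounded. Hence $\pi^\star$ is continuous on $\Delta_C^+$, and so is $F(\lambda)\triangleq\mathbb E[G(\pi^\star\circ h^\lambda)]$ as a function of $\lambda$.

Inequality (7) holds for every $h^\lambda$, with $\theta=\frac12$ and $\kappa=\frac32-\frac1C$. Taking $g$ strictly feasible shows that, for a large enough $r$, we have $\lambda^TF(\lambda)<0$ whenever $\lambda\ge0$ and $\|\lambda\|_1=r$.

Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le r\}$. By Brouwer's theorem, the Euclidean projection of $\lambda+F(\lambda)$ onto $\Lambda$ equals $\lambda$ for some $\lambda\in\Lambda$. At this point,
$$(\mu-\lambda)^TF(\lambda)\le0\quad\text{for all }\mu\in\Lambda .$$
Taking $\mu=0$ gives $\lambda^TF(\lambda)\ge0$, so $\|\lambda\|_1<r$. We may then increase any one coordinate of $\lambda$ slightly within $\Lambda$, which gives $F(\lambda)\le0$. So $\pi^\star\circ h^\lambda$ is fair. Finally, (7) with an optimal fair $g$ gives the error bound. ∎

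### A.5 Proof of Theorem 3: lower bounds

The competitors will shift the predicted labels around a cycle.

**Lemma 1.** *Let $(p^i,h^i)$ be finitely many cyclically indexed pairs of points of $\Delta_C^+$. Suppose each $h^i$ has a unique top class $j_i$, and $\chi(p^i,h^i)=\gamma_i\mathbf 1+\mu$ for a common vector $\mu$. Then, already with two groups,*
$$\rho_C^{\mathrm{obs}}(f)\ge\frac{\sum_i(1-p^i_{j_i})}{\sum_i(1-p^i_{j_{i+1}})}. \tag{10}$$

*Proof.* Group 1 has mass $\omega$, spread equally over the given pairs. Let $\bar h$ be the average of the $h^i$. Group 2 has inputs $x_c$, $c\in[C]$, with conditional probabilities $\bar h_c$ and scores $h(x_c)=(1-\eta)e_c+\eta\bar h$. Both groups have mean score $\bar h$, so $h$ satisfies exact parity.

Put $\nu=-\frac\omega{1-\omega}\mu$. Fix $\omega$ so small that
$$\max\nu-\min\nu\le\min\{\chi(2)-\chi(1),\ \chi(1)-\chi(\tfrac12)\}.$$
For each $c$, the intermediate value theorem gives a $\gamma\in[\chi(1)-\max\nu,\ \chi(1)-\min\nu]$ for which the numbers
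$$p_{c'}(x_c)\triangleq h_{c'}(x_c)\,\chi^{-1}(\gamma+\nu_{c'}),\qquad c'\in[C],$$
sum to one. All the factors $\chi^{-1}(\gamma+\nu_{c'})$ lie in $[\frac12,2]$.

A fair $g$ has the same mean $\bar g$ in both groups, so
$$\mathbb E\langle\chi(p,h),g-h\rangle=\langle\omega\mu+(1-\omega)\nu,\ \bar g-\bar h\rangle=0 .$$
By (3), $h$ is the projection. For $\eta<\frac12$, its top class has error at most $2\eta$ on group 2.

Let the competitor agree with it on group 2 and predict $j_{i+1}$ at the $i$-th input of group 1. This preserves the law of $(S,\widehat Y)$. Letting $\eta\to0$ gives (10). ∎

We use the lemma in a form that does not depend on $f$. Suppose $s\in[0,\infty)^C$ and $h^i\in\Delta_C$ satisfy $\langle s,h^i\rangle=1$. Suppose also that the $h^i$ have unique top classes and a strictly positive average $\bar h$. Then (10) holds for every $f$ with $p^i_c=s_ch^i_c$, provided its denominator is positive. To see this, replace $s$ by $(1-\epsilon)s+\epsilon\mathbf 1$ and $h^i$ by $(1-\epsilon)h^i+\epsilon\bar h$. The inner products remain $1$, so Lemma 1 applies, and we let $\epsilon\to0$.

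**The bound $2-2/C$.** This is trivial for $C=2$. For $C\ge3$, take $2<b<C$ and $1/C<t<1/b$. Let $h^1=(1-\frac1b,\frac1b,0,\dots,0)$. Let $h^2$ have second coordinate $t$ and all other coordinates equal. Take $s=(0,b,z,\dots,z)$, with $z>0$ determined by $\langle s,h^2\rangle=1$. The top classes are $1$ and $2$, and the right side of (10) equals $2-bt$. Let $b\to2$ and $t\to1/C$.

**The bound $(1-o(1))L_C$.** Let $r>2$ and $n\ge1$ satisfy $r^n\le C/2$. Put $s_c=r^c$ for $c\le n$. The other classes, which we call idle, have $s_c=0$. There are $C-n\ge r^n$ of them. Define $h^0,\dots,h^n$ as follows:

- $h^0$ puts $1/r$ on class $1$ and the rest on class $C$.
- For $1\le i<n$, $h^i$ puts $2t_i$ on class $i$ and $t_i$ on class $i+1$, where $t_i=1/(r^i(r+2))$.
- $h^n$ puts $r^{-n}$ on class $n$.

For $i\ge1$, spread the remaining mass equally over the idle classes. Each receives less than $r^{-n}$, while $2t_i\ge r^{-n}$. The top classes are therefore $C,1,2,\dots,n$, in order.

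We have $p^0=e_1$ and $p^n=e_n$, and $p^i=(2e_i+re_{i+1})/(r+2)$ in between. The right side of (10) is
$$\frac{1+(n-1)r/(r+2)}{1+2(n-1)/(r+2)}=\frac{nr+2}{r+2n}.$$
With $r=\ln C$ and $n=\lfloor\ln(C/2)/\ln r\rfloor$, this is $(1-o(1))L_C$. Part (i) follows.

**The bound for KL.** For KL, Lemma 1 applies whenever $p^i_c\propto r^ch^i_c$. Let $h^i\to\frac23e_i+\frac13e_{i+1}$ for $1\le i<C$, and let $h^C\to e_C$. Then let $r\to\infty$. The numerator in (10) tends to $C-1$ and the denominator to $1$. ∎

### A.6 Proof of Theorem 3: upper bounds

**Lemma 2.** *For large $C$, there are $\theta>0$ and $\kappa=(1+o(1))L_C$ with the following property. Let $p,h\in\Delta_C^+$, and let $j$ be a top class of $h$. Let $\gamma\in[0,1]$ be such that $z_c\triangleq p_c/h_c-\gamma\ge0$ for all $c$. Then, for every $y$,*
$$1-p_j+\theta\big(\chi_\star(z_j)-\chi_\star(z_y)\big)\le\kappa(1-p_y). \tag{11}$$

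*Proof.* The case $y=j$ needs only $\kappa\ge1$, so let $y\ne j$. Put $m=\max(2,1/h_j)\in[2,C]$. Then $h_y\le1/m\le h_j$, so
$$z_j\le mp_j,\qquad z_y\ge mp_y-1 .$$
Write $\delta=1/L_C$ and $\ell=\ln(e+\ln C)$. From the definition of $\chi_\star$,
$$s\chi_\star'(s)\ge\frac1\ell\ \text{ on }[1/\ell,C],\qquad\chi_\star'(s)\le\frac2{1+s}\ \text{ on }[0,\infty),\qquad\chi_\star(C)=(1+o(1))L_C .$$

*Case 1: $p_y\ge1-\delta$.* Here $z_j\le m\delta$ and $z_y\ge m(\frac12-\delta)\ge1-2\delta$. If $m\delta\le1/\ell$, then
$$\chi_\star(z_y)-\chi_\star(z_j)\ge1-2\delta-1/\ell .$$
Otherwise, integrating $\chi_\star'$ from $m\delta$ to $m(\frac12-\delta)$ gives
$$\chi_\star(z_y)-\chi_\star(z_j)\ge\frac1\ell\ln\Big(\frac1{2\delta}-1\Big).$$
Both lower bounds depend only on $C$ and tend to $1$. Let $\theta=1+o(1)$ be the reciprocal of the smaller one. The left side of (11) is then nonpositive.

*Case 2: $\frac12\le p_y<1-\delta$.* Here $p_y\ge p_j$ and $h_y\le h_j$, so $z_y\ge z_j$. The left side is at most $1\le L_C(1-p_y)$.

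*Case 3: $\delta\le p_y<\frac12$.* Here $(1+z_j)/(1+z_y)\le(1+m)/(m\delta)\le2L_C$. The left side is at most $1+2\theta\ln(2L_C)$. For large $C$, this is at most $L_C/2\le L_C(1-p_y)$.

*Case 4: $p_y<\delta$.* The left side is at most $1+\theta\chi_\star(C)$.

Thus $\kappa=\max\{L_C,\ (1+\theta\chi_\star(C))/(1-\delta)\}$ works. ∎

For part (ii), take $\gamma=0$ and average (11) over the top classes. This gives (4) for $(f_\star,\mathrm{top})$.

For CE in part (iii), take $\gamma=\min_cp_c(x)/h_c(x)\in(0,1]$. When $S$ is a function of $X$, the parity matrix $G(x)$ depends only on the group of $x$. By (2),
$$z_c(x)=(G(x)^T\lambda)_c-\min_{c'}(G(x)^T\lambda)_{c'}$$
depends only on that group and on $c$. Average (11) over $j\sim\mathrm{top}(h(X))$, $y\sim g(X)$, and $X$. The two $\chi_\star$ terms cancel, because $(S,j)$ and $(S,y)$ have the same law. Hence $\rho_C^{\mathrm{obs}}(\mathrm{CE})\le\kappa$.

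Part (i) supplies the matching lower bounds. ∎

### A.7 Proof of Theorem 4: sampling

(i) At $p=h=q^\eta$ and $y=1$, inequality (4) reads $1-\|q^\eta\|_2^2\le\kappa(C-1)\eta$. Letting $\eta\to0$ gives $\kappa\ge2$.

If $\min(s,1)\le\chi(s)\le s$, then $\chi(p_y/h_y)\ge p_y$, and
$$\langle\chi(p,h),h-e_y\rangle=\sum_{c\ne y}h_c\chi(p_c/h_c)-(1-h_y)\chi(p_y/h_y)\le(1-p_y)-(1-h_y)p_y .$$
Adding $1-\langle p,h\rangle\le1-p_yh_y$ gives (4) with $\theta=1$ and $\kappa=2$.

(ii) Let $g$ be an optimal fair classifier, and put $H=h_Y(X)$ and $V=g_Y(X)$. Applying (3) to $g$ and to $u$ gives
$$\mathbb E[V/H]\le1,\qquad\mathbb E[1/H]\le C .$$
Let $a=\mathbb EV=1-R^\star$ and $b=R^\star/(C-1)$. Since $u$ is fair, $a\ge1/C\ge b$.

For every real $t$ we have $H\ge2t-t^2/H$. Combine the cases $t=a$ and $t=b$ with weights $V$ and $1-V$:
$$H\ge2b+2(a-b)V-(a^2-b^2)\frac VH-\frac{b^2}H .$$
Taking expectations,
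$$1-R(h)\ge a^2+2b(1-a)-(C-1)b^2=(1-R^\star)^2+\frac{(R^\star)^2}{C-1}.$$
This is the first inequality in (6). The second follows by maximizing the quadratic.

(iii) Fix $C\ge3$, and suppose that $R(h)\le1-1/C$ on all two-group exact-parity instances with $X=S$. In such an instance, fair classifiers are constant. The projection is the interior minimizer of a $\mathcal C^2$ function with positive definite Hessian, so it depends continuously on $p$.

We first show that $h=u$ whenever $Y$ is uniform. If $h\ne u$, subtract $t(h-u)$ from both $p(1)$ and $p(2)$, and let $h^t$ be the new projection. Its accuracy is $1/C-t\langle h^t,h-u\rangle$. As $t\downarrow0$, the inner product tends to $\|h-u\|_2^2>0$. So the accuracy is below $1/C$ for small $t$, a contradiction.

Now take $z\in(0,\infty)^C$ with coordinates summing to $C$. Give group 1 a small mass $\omega$, and set
$$Cp(1)=z,\qquad Cp(2)=\mathbf 1-\tfrac\omega{1-\omega}(z-\mathbf 1).$$
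Then $Y$ is uniform, so $h=u$. By (3), the quantity
$$\omega\chi(z_c)+(1-\omega)\,\chi\big(1-\tfrac\omega{1-\omega}(z_c-1)\big)$$
does not depend on $c$. Differentiating at $\omega=0$ shows that $\chi(z_c)-\chi'(1)z_c$ does not depend on $c$ either.

Any two positive numbers with sum below $C$ occur as coordinates of such a $z$. Hence $\chi(s)-\chi'(1)s$ is constant on $(0,C)$. If this holds for arbitrarily large $C$, then $\chi$ is affine, which means $f(t)=-a\ln t+b(t-1)$ for some constants $a>0$ and $b$.

(iv) Let $X=S$. Group 1 has mass $1-\omega$ and $p(1)=(1-\omega,\omega)$. Group 2 has mass $\omega$ and $p(2)=(\eta,1-\eta)$. Always predicting class $1$ is fair, so $R^\star\le2\omega$.

The KL-projection is the constant classifier $h_c\propto p_c(1)^{1-\omega}p_c(2)^\omega$. As $\eta\to0$ it tends to $e_2$, and $R(h)\to(1-\omega)^2$. Letting $\omega\to0$ completes the proof. ∎
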